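# Pessimism Explores in High Dimension: Sequential Off-Policy Learning of Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential off-policy learning repeatedly retrains a pessimistic learner on its own logs and redeploys it. Existing guarantees assume that every policy the learner might output keeps playing the optimal actions, which fails for the linear policies on which the method is run. We show that, for linear policies and diverse contexts in dimension $p$, the PAC-Bayesian KL penalty enforces coverage by itself, at a level that does not depend on $p$. The proof rests on a randomized Blaschke–Santaló inequality. As a consequence, sequential Logarithmic Smoothing has excess risk of the optimal order $p/n$ under a margin condition, with no added exploration, no reward model, any deployment schedule and adaptively drifting contexts. This exploration has a price. With Gibbs posteriors the dependence on the margin is necessarily exponential, so redeploying can be exponentially slower than never redeploying. Restricting the same algorithm to heavy-tailed posteriors makes the dependence polynomial.

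## 1 INTRODUCTION

A pessimistic off-policy learner optimizes a high-probability bound on the risk, and so avoids actions that its logs do not support (Swaminathan and Joachims, 2015; Sakhi et al., 2023, 2024). Once deployed, it writes the logs of its successor. An action that it avoids is then even less supported at the next update, and the loop can lock in its own mistakes.

Current theory excludes this by assumption. Haddouche and Sakhi (2026) analyze the loop for the Logarithmic Smoothing (LS) estimator. After $k$ batches of size $m$ they obtain excess risk $O(m^{-1/2}k^{-\alpha})$ for any $\alpha<1$, provided that *every* policy in the class plays the optimal action with probability bounded below. Zenati et al. (2023) and Girard et al. (2026) impose a related variance condition, again on the whole class. These conditions fail for linear Gaussian policies, the class used in the experiments of Haddouche and Sakhi, because it contains nearly deterministic policies pointing in every direction. Haddouche and Sakhi ask whether the pessimistic update can supply the coverage itself, and whether acceleration survives when contexts are not i.i.d.

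**Contributions.** We answer both questions positively for linear policies with diverse contexts. First, we prove that the KL penalty acts as a barrier on action probabilities (Theorem 3.1). The loop therefore learns under arbitrary costs from a number of samples linear in $p$ (Theorem 3.3). Our main result, Theorem 4.2, gives the rate $p/n$ under a margin $\gamma$, and hence regret $O(p\log N)$ over $N$ interactions with $O(\log N)$ deployments. Finally, we show that the choice of posterior family decides whether the dependence on $\gamma$ is exponential or polynomial.

| Strategy | Samples for excess risk $\varepsilon$ | Result |
|---|---|---|
| Never redeploy | at most $O(\gamma^{-2}\log(2/\gamma))\,p/\varepsilon$ | Theorem 4.2 |
| Redeploy Gibbs or Gaussian posteriors | at most $e^{\mathrm{poly}(1/\gamma)}\,p/\varepsilon$ | Theorem 4.2 |
| Redeploy Gibbs posteriors | at least $e^{c/\gamma^2}p$ on some instance, for $\varepsilon<c\gamma$ | Theorem 5.1 |
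| Redeploy heavy-tailed posteriors | at most $\mathrm{poly}(1/\gamma)\,p/\varepsilon$ | Theorem 4.2 |

Here the number of actions is fixed, $p\ge\mathrm{poly}(1/\gamma)$, and the horizon is at most $e^p$.

**Outline.** Section 2 sets up the problem. Section 3 derives coverage from the KL penalty, Section 4 proves accelerated convergence, and Section 5 gives the lower bound. Further related work and all proofs are in the appendix.

## 2 FRAMEWORK

**Linear policies.** There are $K\ge2$ actions, and contexts lie in $\mathbb R^p$ with $p\ge2K$. A parameter $\theta=(\theta_1,\dots,\theta_K)$ plays $f_\theta(x)=\arg\max_a\langle\theta_a,x\rangle$, with ties going to the smallest index. Adding the same vector to every row does not change $f_\theta$. We therefore work in the Euclidean space
$$\Theta=\{\theta:\textstyle\sum_a\theta_a=0\},\qquad D=\dim\Theta=(K-1)p .$$
"Every $\theta$" means every $\theta$ with pairwise distinct rows. A distribution $Q$ on $\Theta$ defines the policy $\pi_Q(a|x)=Q(f_\theta(x)=a)$. The prior is $P=\mathcal N(0,I/D)$, so $\pi_P$ is uniform.

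**Sequential interactions.** At time $t$, the environment chooses a context law $\nu_t$ and a cost distribution, both as arbitrary functions of the past $\mathcal F_{t-1}$. The learner sees $x_t\sim\nu_t$, plays $a_t\sim\pi_t(\cdot|x_t)$, and receives a cost $c_t\in[-1,0]$ with mean $\bar c_t(x_t,a_t)$. The risk is $R_t(\theta)=\int\bar c_t(x,f_\theta(x))\,d\nu_t$, and $R_t(Q)=\mathbb E_{\theta\sim Q}R_t(\theta)$.

For nonzero $\omega,\omega'\in\mathbb R^p$, define the wedge $W(\omega,\omega')=\{x:\langle\omega,x\rangle\langle\omega',x\rangle\le0\}$.

**Assumption 2.1 (Regular contexts).** For some $\kappa\ge K$, every $\nu_t$ is *$\kappa$-regular*. This means that it has a density bounded by $\kappa^p$, and that for all unit vectors $v,\omega,\omega'$,
$$\int_{W(\omega,\omega')}\big(1+\langle v,x\rangle^2\big)\,d\nu_t\le\kappa|\omega-\omega'| .$$

This assumption is in force throughout. It concerns neither the costs nor the learner. It holds, with $\kappa$ independent of $p$, for all isotropic log-concave laws (Appendix C.2), and hence for their mixtures and bounded reweightings.

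**Sequential LS.** Fix $\lambda\in(0,1]$ and set
$$w_t=\log\Big(1-\frac{\lambda c_t}{\pi_t(a_t|x_t)}\Big),\qquad F_n(\theta)=\sum_{t\le n}w_t\,\mathbf 1\{f_\theta(x_t)=a_t\}.$$
The LS risk estimate of $\pi_Q$ is $-\mathbb E_QF_n/(\lambda n)$. The first algorithm of Haddouche and Sakhi (2026), run on an arbitrary schedule, reads as follows.

> **Algorithm 1.** Input: $\lambda$ and a family $\mathcal C$ of posteriors.
> 1. Set $Q_0=P$.
> 2. At time $t$, play $\pi_t=\pi_{Q_{\tau(t)}}$, where $\tau(t)\le t-1$ is the latest deployment time.
> 3. After $n$ interactions, let $Q_n$ maximize $\mathbb E_QF_n-\mathrm{KL}(Q\|P)$ over $\mathcal C$, up to an additive error of $p$.

**Posterior families.** We consider two cases. Let $g\sim P$.

- **(G)** $\mathcal C$ is any family containing the laws of $m+\sigma g$ for all $m\in\Theta$ and $\sigma>0$. This includes the Gaussian family. It also includes the family of all distributions, whose exact maximizer is the Gibbs posterior $Q_n\propto e^{F_n}P$.
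- **(H)** $\mathcal C$ consists of the laws of $m+\sigma Sg$, where $S$ is independent of $g$ and $\Pr(S>s)=s^{-3}$ for $s\ge1$.

We write $\psi_C(z)=\exp(-z^C)$ in case (G), and $\psi_C(z)=z^{-C}$ in case (H).

**Notation.** Positive constants $C,c,C_1,\dots$ depend only on $K$ and $\kappa$, and $C,c$ may change between lines. A reference parameter $\theta^\circ$ is *separated* if $|\theta^\circ|=1$ and its rows are at mutual distance at least $1/\kappa$. Given such a reference, put
$$d(\theta)=\Big|\frac{\theta}{|\theta|}-\theta^\circ\Big|,\qquad r_n=\frac{p}{p+\lambda n}.$$

## 3 THE KL PENALTY ENFORCES COVERAGE

### 3.1 Few linear policies ignore an action

**Theorem 3.1.** Let $L,M\ge2$. Let $\mu$ be a law on $\mathbb R^p$ with density at most $L^p$, such that $\int\langle v,x\rangle^2d\mu\le L^2$ for all unit $v$. There is a constant $C$, depending only on $K$, such that if $p\ge C(LM)^4$, then for every action $a$,
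$$P\big\{\theta:\ \mu(f_\theta=a)\le e^{-C(LM)^4}\big\}\le M^{-p}.$$

The base $M$ can be made large while the threshold stays independent of $p$. To see why this matters, suppose that $\pi_Q(a|x)\le u$ on a set of contexts of fixed probability, with $u\ge e^{-p}$ small. Take $\mu$ to be the context law conditioned on that set. Then $Q$ gives mass at least $1/2$ to $\{\theta:\mu(f_\theta=a)\le2u\}$, and the theorem yields
$$\mathrm{KL}(Q\|P)\ge\tfrac p8\log\log(1/u)-O(p).$$
A penalty on parameters is thus a barrier on propensities.

### 3.2 Concentration implies coverage

The divergence $\mathrm{KL}(Q_n\|P)$ grows during learning, so this barrier alone would let coverage decay. The next result localizes it. A posterior that concentrates around $\theta^\circ$ at scale $r_n$ keeps playing the actions of $\theta^\circ$, even inside the thin regions where nearby policies disagree.

**Proposition 3.2.** Fix a separated $\theta^\circ$. There is a constant $C_1$ such that, with probability at least $1-e^{-2p}$, the following holds for all $n\le e^p$ and $z\ge2$ satisfying $z^{C_1}\le p$ and $\mathbb E_{Q_n}d\le zr_n$. The set
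$$\mathcal B=\{x:\pi_{Q_n}(f_{\theta^\circ}(x)|x)\le\psi_{C_1}(z)\}$$
obeys, for every $\kappa$-regular $\nu$ and every $\theta$,
$$\nu(\mathcal B)\le\frac1z,\qquad \nu\big(\mathcal B\cap\{f_\theta\ne f_{\theta^\circ}\}\big)\le\frac{d(\theta)}z+e^{-p}.$$

Nothing is assumed about the costs, and $\theta^\circ$ need not be optimal. Since $d\le2$, the concentration hypothesis always holds with $z=2/r_n$. This gives a first learning guarantee, for the average risk $\bar R_n=\frac1n\sum_{t\le n}R_t$.

**Theorem 3.3 (Arbitrary costs).** There are constants $C,C'$ with the following property. Let $\varepsilon\in(0,1]$, $p\ge(2/\varepsilon)^C$ and $\lambda\le\psi_C(2/\varepsilon)$. Suppose that $n=\lceil C'p/(\lambda\varepsilon^2)\rceil$ is at most $e^p$. Then, with probability at least $1-e^{-p}$,
$$\bar R_n(Q_n)\le\inf_\theta\bar R_n(\theta)+\varepsilon .$$

## 4 ACCELERATED CONVERGENCE WITHOUT A COVERAGE ASSUMPTION

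We now take the best linear policy as the reference, $\theta^\circ=\theta^\star$.

**Assumption 4.1 (Margin).** There are a separated $\theta^\star$ and $\gamma\in(0,1]$ such that $R_t(\theta)-R_t(\theta^\star)\ge\gamma\,d(\theta)$ for every $t$ and every $\theta$.

The policy $\theta^\star$ need not play the best action at each context. Contexts and costs may drift, provided that $\theta^\star$ remains the best linear policy with this margin.

**Theorem 4.2.** Under Assumption 4.1, there is a constant $C$ such that the following holds. Let $p\ge(2/\gamma)^C$ and $\lambda\le\psi_C(2/\gamma)$. For any deployment schedule, with probability at least $1-e^{-p}$, for all $n\le e^p$ and all $t$,
$$R_t(Q_n)-R_t(\theta^\star)\le\frac{C\log(2/\gamma)}{\gamma}\cdot\frac{p}{p+\lambda n}.$$
If the learner never redeploys ($\tau\equiv0$), then $\lambda\le c\gamma$ suffices. Both statements also hold for the adjusted LS estimator of Haddouche and Sakhi (2026).

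The proof is an induction. Past coverage makes the posterior concentrate, and Proposition 3.2 turns this into coverage at the next step.

The admissible $\lambda$ depends on neither $p$ nor $n$, so the rate is $p/n$ with no logarithm in either. This order is optimal even for learning a halfspace from noiseless labels (Long, 1995). For $k$ batches of size $m$ it reads $p/(mk)$, against $m^{-1/2}k^{-\alpha}$ in Theorem 4.4 of Haddouche and Sakhi.

The rate needs neither the adjusted estimator nor redeployment. The benefit of redeployment is that the policies actually played inherit it. If $\tau(t)\ge(t-1)/2$, as when one redeploys at powers of two, then $r_{\tau(t)}\le2r_t$. Summing gives, for $N\le e^p$,
$$\sum_{t\le N}\big(R_t(Q_{\tau(t)})-R_t(\theta^\star)\big)\le\frac{C\log(2/\gamma)}{\gamma\lambda}\;p\log\Big(1+\frac{\lambda N}p\Big).$$

The usual gap between the best and second-best action implies Assumption 4.1.

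**Corollary 4.3.** Suppose that every $\nu_t$ is isotropic and log-concave. Let $\theta^\star$ be a unit parameter with $|\sum_au_a\theta^\star_a|\ge|u|/\kappa_0$ whenever $\sum_au_a=0$. Suppose that
$$\bar c_t(x,a)\ge\bar c_t(x,f_{\theta^\star}(x))+\Delta\qquad\text{for all }t,\ x\text{ and }a\ne f_{\theta^\star}(x).$$
Then Theorem 4.2 applies with $\gamma=c\Delta$, and all constants depend only on $K$ and $\kappa_0$.

In this setting the restrictions on $p$ can always be met. Append independent standard Gaussian coordinates until the dimension exceeds both $(2/\gamma)^C$ and $\log(N/\delta)$. The hypotheses are preserved, and the bound holds in the new dimension up to time $N$ with probability $1-\delta$.

## 5 THE PRICE OF REDEPLOYMENT

In case (G), Theorem 4.2 requires an exponentially small $\lambda$. For Gibbs posteriors, no tuning avoids an exponential cost.

**Theorem 5.1.** There are absolute constants $c,C$ such that the following holds for all $\gamma\le c$ and $p\ge C/\gamma^2$. There is a stationary environment with two actions and $\mathcal N(0,I_p)$ contexts that satisfies Assumption 4.1 and has this property. For every $\lambda\in(0,1]$ and every schedule with $\tau(t)\ge(t-1)/2$, the Gibbs posteriors of Algorithm 1 satisfy, with probability at least $1-e^{-p}$,
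$$R(Q_n)-R(\theta^\star)\ge c\gamma\qquad\text{for all }n\le p\,e^{c/\gamma^2}.$$

The risk in this environment has a wide basin and a slightly deeper, narrow one. The posterior enters the wide basin because it has more volume. As it concentrates, it stops playing the actions that favor the narrow basin. Pessimism then scores those actions as worthless.

On the same environment, the same algorithm without redeployment beats the level $c\gamma$ after $O(p\gamma^{-3}\log(2/\gamma))$ samples. With family (H), it does so after $p\,\mathrm{poly}(1/\gamma)$ samples on any schedule. The exact optimizer of the PAC-Bayes bound can therefore be exponentially worse, once deployed, than its optimizer over a smaller family.

## 6 CONCLUSION

For linear policies and regular contexts, pessimistic retraining generates the coverage it needs, and converges at the optimal order $p/n$ even under drift. The tails of the posterior determine the cost of that coverage, which is a reason to deploy heavy-tailed posteriors.

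Some questions remain. We do not identify the exponent in $e^{\mathrm{poly}(1/\gamma)}$, which is at least $2$ for Gibbs posteriors. The constants and exponents in our upper bounds grow with $K$ and are not optimized. Our results are statistical: we assume that the retraining objective is solved to the stated accuracy, and we report no experiments.

# APPENDIX

## A EXTENDED RELATED WORK

**Sequential off-policy learning.** Besides Haddouche and Sakhi (2026), the closest work is Girard et al. (2026). They prove polylogarithmic regret for a pessimistic learner on parametric classes. Following Zenati et al. (2023), they assume that the variance of $\pi^\star/\pi$ is controlled by the excess risk of $\pi$ throughout the class. We derive the needed control from the context distribution, for the policies actually deployed.

**Exploration-free bandits.** The idea that diverse contexts can replace exploration is due to Bastani et al. (2021) and Kannan et al. (2018). Their arguments use a linear reward model to extrapolate to contexts where an action was never played. Without a reward model, the action has to be played there, and Proposition 3.2 shows that it is. For general classes, a gap alone does not yield logarithmic regret with mild dependence on the class size, even for algorithms that explore (Foster and Rakhlin, 2020; Foster et al., 2021).

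**Evolution of coverage.** Kim et al. (2026) prove that coverage improves during on-policy preference learning. Huang et al. (2026) show that it can collapse under exact policy gradients, making local optimization exponentially slow. Theorem 5.1 concerns a global optimizer, and its obstruction is the bias of the pessimistic estimator. The polynomial tails of family (H) are in the spirit of inverse gap weighting (Abe and Long, 1999).

**Tools.** Gaussian smoothing of linear classifiers follows Langford and Shawe-Taylor (2002), and localized priors follow Catoni (2007). The averaging in Step 2 below is a standard symmetrization; see Milman and Pajor (2000). Theorem 3.1 is related to the super-Gaussian marginals of Klartag (2017).

## B PROOFS OF SECTION 3

### B.1 Proof of Theorem 3.1

Let $\mathbb B$ be the unit ball of $\mathbb R^p$, and write $|\cdot|$ for the volume of a set. Recall that $|\mathbb B|\le(2\pi e/p)^{p/2}$.

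We use Theorem 1.2 of Cordero-Erausquin et al. (2015), for symmetric convex hulls and Lebesgue measure restricted to a ball. After rescaling, it says the following. If $X$ has density at most $L^p$ and $Z$ is uniform on the centered ball of volume $L^{-p}$, then for all $H>0$ and integers $N\ge1$,
$$\int_{\mathbb B}\Pr(|\langle v,X\rangle|\le H)^N\,dv\le\int_{\mathbb B}\Pr(|\langle v,Z\rangle|\le H)^N\,dv.\tag{1}$$

**Step 1: two-sided tails.** Let $H\ge1$, $0<s\le1/4$ and $\zeta=HL/s$, and suppose that $p\ge72\zeta^2$. We show that, for an absolute constant $C_0$,
$$\big|\{v\in\mathbb B:\Pr(|\langle v,X\rangle|>H)\le e^{-C_0\zeta^2}\}\big|\le2(es)^p|\mathbb B|.\tag{2}$$

The ball supporting $Z$ has radius at least $\sqrt p/(5L)$. A coordinate of a uniform point of $\mathbb B$ has density at least $c\sqrt p\,(1-y^2)^{(p-1)/2}$. Integrating over $[5\zeta/\sqrt p,6\zeta/\sqrt p]$ gives
$$\Pr(|\langle v,Z\rangle|>H)\ge q:=e^{-C\zeta^2}\qquad\text{whenever }|v|\ge s.$$
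Take $N=\lceil p\log(1/s)/q\rceil$. The right side of (1) is at most $(s^p+e^{-qN})|\mathbb B|\le2s^p|\mathbb B|$. If $\Pr(|\langle v,X\rangle|>H)\le q/(4\zeta)$, the left integrand is at least $e^{-Nq/(2\zeta)}\ge e^{-p}$, because $\log(1/s)\le\zeta$. This proves (2).

**Step 2: one-sided tails.** Suppose also that $\mathbb E\langle v,X\rangle^2\le L^2$ on $\mathbb B$. Let
$$\mathcal S=\{v\in\mathbb B:\Pr(\langle v,X\rangle>H)\le u\},\qquad T_y=\{v:\ y+v\in\mathcal S,\ y-v\in\mathcal S\}\subset\mathbb B.$$
Since $\int_{\mathbb B}|T_y|\,dy=2^{-p}|\mathcal S|^2$, some $y\in\mathbb B$ has $|T_y|\ge2^{-p}|\mathcal S|^2/|\mathbb B|$.

The event $E=\{\langle y,X\rangle\ge-2L\}$ has probability at least $3/4$. Given $E$, the density of $X$ is at most $(2L)^p$. On $E$, the inequality $|\langle v,X\rangle|>H+2L$ forces one of $\langle y\pm v,X\rangle$ to exceed $H$. For $v\in T_y$, this has conditional probability at most $3u$.

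Apply (2) to the conditional law, with $\zeta=2L(H+2L)/s$. If $3u\le e^{-C_0\zeta^2}$ and $p\ge72\zeta^2$, we obtain $|\mathcal S|\le(11s)^{p/2}|\mathbb B|$.

**Step 3: $K$ actions.** Let $X\sim\mu$, and fix $v_b\in\mathbb B$ for $b\ne a$. By Chebyshev's inequality, the event $\{\max_{b\ne a}\langle v_b,X\rangle\le L\sqrt{2K}\}$ has probability at least $1/2$. Condition on it, and apply Step 2 with $H=L\sqrt{2K}$ and $2L$ in place of $L$. For $p\ge CL^4/s^2$, the set of $v_a\in\mathbb B$ with $\mu(f_v=a)\le e^{-CL^4/s^2}$ has relative volume at most $(11s)^{p/2}$.

By Fubini's theorem, the same bound holds in $\mathbb B^K$ for the cone of all such $v\in\mathbb R^{Kp}$. The set $\mathbb B^K$ lies between the Euclidean balls of radii $1$ and $\sqrt K$. The standard Gaussian measure of the cone is therefore at most $(11K^Ks)^{p/2}$. Projecting onto $\Theta$ does not change $f_v$, so this also bounds its mass under $P$. Take $s=1/(11K^KM^2)$. ∎

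### B.2 Preliminary lemmas

Write $\hat v=v/|v|$, and recall that $|\hat v-\hat v'|\le2|v-v'|/|v|$. Let $\omega_{ab}(\theta)$ be the unit vector along $\theta_a-\theta_b$, and set
$$\varrho(\theta,\theta')=\max_{a\ne b}|\omega_{ab}(\theta)-\omega_{ab}(\theta')|.$$
The set $\{f_\theta\ne f_{\theta'}\}$ lies in the union of the wedges $W(\omega_{ab}(\theta),\omega_{ab}(\theta'))$. Hence, for regular $\nu$, unit $v$ and separated $\theta^\circ$,
$$\int_{\{f_\theta\ne f_{\theta'}\}}(1+\langle v,x\rangle^2)\,d\nu\le C\varrho(\theta,\theta'),\qquad\varrho(\theta,\theta^\circ)\le Cd(\theta).\tag{3}$$
Linearity of the scores gives
$$f_\theta(x)=f_{\theta'}(x)=a\ \Longrightarrow\ f_{\theta+\theta'}(x)=a.\tag{4}$$
By *change of measure* we mean the inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|\Pi)+\log\int e^\phi d\Pi$. Note that $r_n\ge e^{-p}$ for $n\le e^p$. Put $\ell_r(\theta)=\log(2+d(\theta)/r)$.

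**Lemma B.1 (Local volumes).** Let $\mathcal K\subset\Theta$ be a measurable cone with $\mathcal K-\theta^\circ\subset\mathcal K$. For $\rho>0$, $r\ge e^{-p}$ and $0<\alpha\le pe^p$,
$$P(\mathcal K\cap\{d\le\rho\})\le2^D\rho^{D-1}P(\mathcal K),$$
$$\int_{\mathcal K}(1+d/r)^{-D}\,dP\le(Cr)^DP(\mathcal K),\qquad\int e^{-\alpha d}\,dP\le(Cp/\alpha)^D.$$

*Proof.* Consider the points $\theta\in\mathcal K$ with $d(\theta)\le\rho$ and $1\le|\theta|\le1+\rho$. They lie in $\theta^\circ+\{v\in\mathcal K:|v|\le2\rho\}$. Comparing volumes gives
$$((1+\rho)^D-1)\,P(\mathcal K\cap\{d\le\rho\})\le(2\rho)^DP(\mathcal K),$$
which implies the first bound. Summing over the radii $\rho=2^jr$ bounds the second quantity by $8^Dr^{D-1}P(\mathcal K)$, and $1/r\le e^p$. For the third, take $\mathcal K=\Theta$ and $r=D/\alpha$, and use $e^{-\alpha d}\le(1+\alpha d/D)^{-D}$. ∎

The next lemma needs no lower bound on the propensities.

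**Lemma B.2 (Oscillation).** With probability at least $1-e^{-2p}$, for all $n\le e^p$ and all $\theta,\theta'$,
$$F_n(\theta)-F_n(\theta')\le Cp\big(\varrho(\theta,\theta')/r_n+\ell_{r_n}(\theta)\big).$$

*Proof.* Fix $n\ge1$ and a pair of actions. Write $r=r_n$, $\omega^\circ=\omega_{ab}(\theta^\circ)$ and
$$Y(v,v')=\sum_{t\le n}w_t\mathbf 1\{x_t\in W(v,v')\}.$$
We have $\mathbb E[e^{w_t}\mid\mathcal F_{t-1},x_t]\le1+K\lambda$ and $\lambda n\le p/r$. Hence $\mathbb Ee^{Y(v,v')}\le\exp(K\kappa p|\hat v-\hat v'|/r)$.

Let $\Pi=\sum_{j\ge0}2^{-j-1}\mathcal N(\omega^\circ,4^jr^2I/p)^{\otimes2}$. By Markov's inequality, except with probability $K^{-2}e^{-3p}$,
$$\int\exp\big(Y(v,v')-K\kappa p|\hat v-\hat v'|/r\big)\,d\Pi\le K^2e^{3p}.$$

Given unit vectors $\omega,\omega'$, let $G=\mathcal N(\omega,r^2I/p)\otimes\mathcal N(\omega',r^2I/p)$. This measure has three properties.

- Each $x\in W(\omega,\omega')$ lies in $W(v,v')$ with $G$-probability at least $1/4$. So $Y(\omega,\omega')\le4\mathbb E_GY$.
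- $\mathbb E_G|\hat v-\hat v'|\le|\omega-\omega'|+4r$.
- $\mathrm{KL}(G\|\Pi)\le3p(j+1)$, where $j\ge0$ is least with $2^jr\ge|\omega-\omega^\circ|+|\omega-\omega'|$.

Change of measure now gives, simultaneously for all $\omega,\omega'$,
$$Y(\omega,\omega')\le Cp\big(|\omega-\omega'|/r+\log(2+|\omega-\omega^\circ|/r)\big).$$
Take a union bound over $n$ and the pairs of actions. To conclude, use (3) and
$$F_n(\theta)-F_n(\theta')\le\sum_{a<b}Y(\omega_{ab}(\theta),\omega_{ab}(\theta')).\qquad∎$$

**Lemma B.3 (Comparators).** For every $\theta$ and $r\in(0,1]$ there is $G_\theta\in\mathcal C$ with
$$\mathbb E_{\theta'\sim G_\theta}\varrho(\theta,\theta')\le Cr,\qquad\mathrm{KL}(G_\theta\|P)\le D\log(1/r)+Cp\,\ell_r(\theta).$$

*Proof.* Set $S=1$ in case (G). Let $m$ be a unit parameter whose rows are at mutual distance at least $\eta$, and let $\sigma\le1$. By convexity of the divergence, the law of $\theta'=m+\sigma Sg$ has divergence at most $D\log(1/\sigma)+2D$ from $P$. It also satisfies $\mathbb E\varrho(m,\theta')\le C\sigma/\eta$.

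If $d(\theta)\le1/(4\kappa)$, take $m=\hat\theta$, $\eta=1/(2\kappa)$ and $\sigma=r$.

Otherwise $\log(2/r)\le C\ell_r(\theta)$. It then suffices to find $m$ with $\varrho(\theta,m)\le r$ and $\eta=(r/2)^C$, and to take $\sigma=r\eta$.

Consider a minimum spanning tree of the rows of $\theta$, with edge lengths $l_1\ge\dots\ge l_{K-1}$. Let $\delta=r/(2K)$. Keep the directions of the edges, and change their lengths to
$$l_1'=1,\qquad l'_{j+1}=l'_j\max(l_{j+1}/l_j,\delta).$$
Call the resulting centered configuration $\theta''$. For $j\ge i$, the ratios $l_j/l_i$ and $l_j'/l_i'$ are either equal or both at most $\delta$.

Let $i$ be the smallest index on the tree path from $a$ to $b$. Minimality of the tree gives $|\theta_a-\theta_b|\ge l_i$. Summing along the path gives
$$\big|(\theta''_a-\theta''_b)/l_i'-(\theta_a-\theta_b)/l_i\big|\le K\delta=r/2 .$$
Thus $\varrho(\theta,\theta'')\le r$ and $|\theta''_a-\theta''_b|\ge\delta^K/2$. Since $|\theta''|\le K^2$, we may take $m=\theta''/|\theta''|$. ∎

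Compare $Q_n$ with $G_\theta$ in the retraining objective. On the event of Lemma B.2, for $1\le n\le e^p$, $r=r_n$ and every $\theta$,
$$\mathbb E_{Q_n}F_n-\mathrm{KL}(Q_n\|P)\ge F_n(\theta)-D\log(1/r)-Cp\,\ell_r(\theta).\tag{5}$$
Averaging over $\theta\sim Q_n$ cancels $F_n$ and leaves
$$\mathrm{KL}(Q_n\|P)\le D\log(1/r)+Cp\,\mathbb E_{Q_n}\ell_r.\tag{6}$$

### B.3 Proof of Proposition 3.2

The claim is clear for $n=0$, since $\pi_P$ is uniform. Let $n\ge1$ and $r=r_n$, and work on the event of Lemma B.2. Jensen's inequality gives $\mathbb E_{Q_n}\ell_r\le\log(2+z)$.

Suppose that one of the two conclusions fails, and let $E\subset\mathcal B$ be the set whose measure is too large. Then $\nu(E)\ge e^{-p}$. Choose an action $a$ such that $E_a=E\cap\{f_{\theta^\circ}=a\}$ has measure at least $\nu(E)/K$, and let $\mu=\nu(\cdot\mid E_a)$.

The density of $\mu$ is at most $K(e\kappa)^p$, and its second moment in any direction is at most $Cz$. For the first conclusion, the moment bound follows from regularity with $\omega'=-\omega$. For the second, it follows from (3). So $\mu$ satisfies the hypotheses of Theorem 3.1 with $L=Cz$. We show that
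$$\int\pi_{Q_n}(a|x)\,d\mu\ge\psi_C(z).\tag{7}$$
For $C_1$ large, this contradicts $E_a\subset\mathcal B$.

**Case (G).** Let $\mathcal K=\{\theta:\mu(f_\theta=a)\le e^{-C(LM)^4}\}$ be the cone of Theorem 3.1. Since $f_{\theta^\circ}=a$ holds $\mu$-almost surely, (4) gives $\mathcal K-\theta^\circ\subset\mathcal K$. By Theorem 3.1 and Lemma B.1, the function
$$\phi=p\log M\cdot\mathbf 1_{\mathcal K}-D\log(1+d/r)$$
satisfies $\int e^\phi dP\le2(Cr)^D$. Change of measure and (6) yield
$$p\log M\cdot Q_n(\mathcal K)\le\mathrm{KL}(Q_n\|P)+D\log(Cr)+D\,\mathbb E_{Q_n}\ell_r\le Cp\log(2+z).$$
The terms in $\log r$ have cancelled.

Take $M=(2+z)^{2C}$, which is allowed because $p\ge z^{C_1}$. Then $Q_n(\mathcal K)\le1/2$. The left side of (7) equals $\mathbb E_{Q_n}\mu(f_\theta=a)$, so it is at least $\frac12e^{-C(LM)^4}$. This proves (7).

**Case (H).** Let $Q_n$ be the law of $\theta=m+\sigma Sg$. We have $\mathbb E|\theta-m|^2=3\sigma^2$, and Gaussians maximize entropy at fixed variance. Therefore
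$$\mathrm{KL}(Q_n\|P)\ge\tfrac D2\big(|m|^2-\log(3e\sigma^2)\big)\ge D\log(|m|/\sigma)-D.$$
By (6), $|m|\le z^C\sigma/r$. Put $v=m-(\mathbb E|\theta|)\,\theta^\circ$. Then
$$|v|\le\mathbb E\big[|\theta|\,d(\theta)\big]\le|m|zr+3\sigma\le z^C\sigma.$$
By (4), it suffices to bound from below the probability that $f_{v+\sigma Sg}(x)=a$.

With $\mu$-probability at least $1/2$, we have both $\max_b|\langle v_b,x\rangle|\le2L|v|$ and $|x|\ge\sqrt p/(20L)$. These follow from Chebyshev's inequality and the density bound, respectively. For such $x$, with probability at least $c$ over $g$,
$$\langle g_a,x\rangle-\max_{b\ne a}\langle g_b,x\rangle\ge|x|/\sqrt D\ge c/L.$$
Action $a$ is then chosen as soon as $c\sigma S/L>4L|v|$. This has probability at least $z^{-C}$, which proves (7). ∎

### B.4 Proof of Theorem 3.3

We use the two moment bounds behind the LS analysis of Sakhi et al. (2024). Given $\mathcal F_{t-1}$ and $x_t=x$, direct computation gives, for each action $a$,
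$$\begin{aligned}\mathbb E\big[(e^{w_t}-1)\mathbf 1\{a_t=a\}\big]&\le-\lambda\bar c_t(x,a),\\ \mathbb E\big[(e^{-w_t}-1)\mathbf 1\{a_t=a\}\big]&\le\lambda\bar c_t(x,a)+\frac{\lambda^2}{\lambda+\pi_t(a|x)}.\end{aligned}\tag{8}$$

Call $t$ *good* if $\int\max_a\frac{\lambda}{\lambda+\pi_t(a|x)}d\nu_t\le\varepsilon/2$. This is determined by $\mathcal F_{t-1}$. Let $I_n$ indicate that all $t\le n$ are good. By (8) and Markov's inequality, except with probability $2e^{-2p}$,
$$\int e^{F_n+\lambda n\bar R_n}\,dP\le e^{2p},\qquad I_n\int e^{-F_n-\lambda n(\bar R_n+\varepsilon/2)}\,dP\le e^{2p}.$$

Take a unit parameter whose rows form a regular simplex. Apply Proposition 3.2 to its $K$ cyclic row permutations, with $z=\max(2/r_n,4K/\varepsilon)$. For almost every $x$, these $K$ references play all $K$ actions. So, for each $t\le n$, the integral defining goodness is at most $K/z+\lambda/\psi_{C_1}(z)$. This is at most $\varepsilon/2$ when $C$ is large in terms of $C'$. Hence $I_n=1$.

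Two changes of measure and the definition of $Q_n$ give, for every $G\in\mathcal C$,
$$\bar R_n(Q_n)\le\bar R_n(G)+\frac\varepsilon2+\frac{2\,\mathrm{KL}(G\|P)+5p}{\lambda n}.$$
Take $G=G_\theta$ from Lemma B.3 with $r=c\varepsilon$. By (3), $\bar R_n(G)\le\bar R_n(\theta)+\varepsilon/4$. The divergence is $O(p\log(2/\varepsilon))$, so the last term is at most $\varepsilon/4$ for $C'$ large. The total failure probability is at most $(K+2)e^{-2p}\le e^{-p}$. ∎

## C PROOFS OF SECTION 4

### C.1 Proof of Theorem 4.2

For a reference $\theta^\circ$, define
$$U_n(\theta)=e^{F_n(\theta)-F_n(\theta^\circ)},\qquad b_t(\theta)=\int_{\{f_\theta\ne f_{\theta^\circ}\}}\frac{\lambda}{\lambda+\pi_t(f_{\theta^\circ}(x)|x)}\,d\nu_t .$$
Contexts on which the two policies agree leave $U_n(\theta)$ unchanged. On the other contexts, add the two lines of (8). This gives
$$\mathbb E[U_t(\theta)\mid\mathcal F_{t-1}]\le U_{t-1}(\theta)\exp\big(\lambda[R_t(\theta^\circ)-R_t(\theta)+b_t(\theta)]\big).\tag{9}$$

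Take $\theta^\circ=\theta^\star$. Now call $t$ *good* if $b_t\le\gamma d/2+e^{-p}$ holds $P$-almost everywhere. Let $I_n$ indicate that all $t\le n$ are good.

**Coverage implies concentration.** Fix $1\le n\le e^p$, and put $r=r_n$ and $\alpha=\gamma p/(4r)$. Goodness is predictable and $\lambda n=p/r-p$. So (9) and Assumption 4.1 give $\mathbb E[I_nU_n]\le e^{2p-2\alpha d}$. By Lemma B.1 and Markov's inequality, except with probability $e^{-3p}$,
$$I_n\int U_ne^{\alpha d}\,dP\le(Cr/\gamma)^D.$$
Work on the event that this holds for all $n\le e^p$, together with the event of Lemma B.2. Its probability is at least $1-2e^{-2p}\ge1-e^{-p}$.

If $I_n=1$, change of measure gives
$$\alpha\,\mathbb E_{Q_n}d+\big[\mathbb E_{Q_n}F_n-F_n(\theta^\star)-\mathrm{KL}(Q_n\|P)\big]\le D\log(Cr/\gamma).$$
By (5) at $\theta=\theta^\star$, the bracket is at least $D\log r-Cp$. Therefore
$$I_n=1\ \Longrightarrow\ \mathbb E_{Q_n}d\le zr_n,\qquad z:=C\log(2/\gamma)/\gamma.\tag{10}$$
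We may take $z\ge4/\gamma$. The bound then also holds for $n=0$.

**Concentration implies coverage.** Suppose that all times before $t$ are good. By (10), Proposition 3.2 applies to $Q_{\tau(t)}$. Split $b_t$ according to whether $x\in\mathcal B$, and use (3) on the complement:
$$b_t\le\frac dz+e^{-p}+\frac{C\lambda}{\psi_{C_1}(z)}\,d .$$
The hypotheses of the theorem ensure that $p\ge z^{C_1}$ and $C\lambda/\psi_{C_1}(z)\le\gamma/4$. So $t$ is good.

By induction, $\mathbb E_{Q_n}d\le zr_n$ for all $n\le e^p$. By (3), $R_t(Q_n)-R_t(\theta^\star)\le C\,\mathbb E_{Q_n}d$, which proves the bound.

**Variants.** If $\tau\equiv0$, then $\pi_t$ is uniform and $b_t\le C\lambda d$. Every time is then good once $\lambda\le c\gamma$.

The adjusted estimator uses the weights $\log\big(1-\frac{\lambda c_t}{\pi_t(a_t|x_t)(1+\lambda c_t)}\big)$. These are the LS weights for the parameter $\lambda/(1-\lambda)$ and the costs
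$$c_t'=\frac{(1-\lambda)c_t}{1+\lambda c_t}\in[-1,0].$$
Since $0\le c_t'-c_t\le\lambda$, excess risks change by at most $C\lambda d$. Assumption 4.1 thus holds for the new costs with margin $\gamma/2$, and the same proof bounds $\mathbb E_{Q_n}d$. ∎

### C.2 Proof of Corollary 4.3

We use two published facts about an isotropic log-concave law on $\mathbb R^p$.

- Its density is at most $C^p$, with $C$ absolute. The slicing theorem gives this at the origin (Klartag and Lehec, 2025), and the supremum is at most $e^p$ times the value there (Fradelizi, 1997).
- Every $k$-dimensional marginal has a density between $\eta_k\mathbf 1\{|y|\le\eta_k\}$ and $\eta_k^{-1}e^{-\eta_k|y|}$, where $\eta_k>0$ depends only on $k$ (Lovász and Vempala, 2007; Klivans et al., 2009).

**Regularity.** Project onto a three-dimensional space containing $v,\omega,\omega'$. Bound the integrand and the density by radial functions. The wedge occupies a fraction at most $|\omega-\omega'|/2$ of each sphere, which gives Assumption 2.1. The condition on $\theta^\star$ makes it separated when $\kappa\ge\kappa_0$.

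**Disagreement controls $\varrho$.** Let $|\theta|=1$, and project onto a $2K$-dimensional space containing the rows of $\theta$ and $\theta^\star$. Fix $a\ne b$, and write $\omega=\omega_{ab}(\theta)$ and $\omega^\star=\omega_{ab}(\theta^\star)$.

By the condition on $\theta^\star$, there is a point $y$ with $|y|\le\eta_{2K}/2$ at which the $\theta^\star$-scores of $a$ and $b$ tie and exceed all others by $c$. On a ball of constant radius around $y$, the density is bounded below and $f_{\theta^\star}\in\{a,b\}$.

Exchanging $a$ and $b$ if necessary, assume that $\langle\omega,y\rangle\ge0$. Every point $y+y'$ of the ball with $\langle\omega^\star,y'\rangle<0<\langle\omega,y'\rangle$ has $f_{\theta^\star}=b\ne f_\theta$. These points fill a fraction at least $|\omega-\omega^\star|/(2\pi)$ of the ball. Hence
$$R_t(\theta)-R_t(\theta^\star)\ge c\Delta\,\varrho,\qquad\varrho=\varrho(\theta,\theta^\star).$$

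**$\varrho$ controls $d$.** With $l_{ab}=|\theta_a-\theta_b|/|\theta^\star_a-\theta^\star_b|$, we have
$$\theta_a-\theta_b=l_{ab}(\theta_a^\star-\theta_b^\star)+O(\varrho).$$
Sum this around each triangle of actions and use the condition on $\theta^\star$. All the $l_{ab}$ then agree up to $O(\varrho)$. Since $\theta_a=\frac1K\sum_b(\theta_a-\theta_b)$, we get $|\theta-l_{12}\theta^\star|\le C\varrho$. Thus $d(\theta)\le C\varrho$. ∎

## D PROOF OF THEOREM 5.1

Identify $\Theta$ with $\mathbb R^p$ and the actions with $\pm$, so that $f_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$. Let $\nu=\mathcal N(0,I_p)$, and write $x^{(i)}$ for coordinates. Let $\alpha_i$ be the angle between $\theta$ and $e_i$. The optimum will be $\theta^\star=e_1$. The quantities $d$, $U_n$ and $b_t$ refer to the decoy $\theta^\circ=e_2$.

We choose absolute constants in this order: $h$ small, $A\ge4/h$ large, and $\lambda_0\le h^2$ small. In D.1 and D.2, $C$ and $c$ do not depend on these three. Put $\varepsilon=2\gamma/\lambda_0$. We may assume that $\varepsilon\le h^2$ and $p\ge\varepsilon^{-2}$.

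### D.1 The environment

Let $E_\pm=\{x^{(2)}>1,\ 0<\pm x^{(1)}<h\}$. Put $\eta=\nu(E_+)/2$, which is of order $h$, and $s=4(\eta-\varepsilon)$. Define the rewards
$$\varphi(x,+)=s\,\mathbf 1\{x^{(2)}>0\}+\tfrac12\mathbf 1_{E_+}(x),\qquad\varphi(x,-)=\tfrac12\mathbf 1_{E_-}(x).$$
The costs are $-\lambda_0\varphi$. The algorithm depends only on the product of $\lambda$ and the cost. We may therefore analyze it with costs $-\varphi$ and a parameter $\lambda\le\lambda_0$.

The expected reward of $\theta$ minus that of $e_2$ is
$$\Gamma=\Gamma_0+\tfrac12\nu(E_-\cap\{f_\theta=-\}),\qquad\Gamma_0=-\frac{s\alpha_2}{2\pi}-\tfrac12\nu(E_+\cap\{f_\theta=-\}).$$
On $E_\pm\cap\{f_\theta=-\}$ we have $\langle e_2-\hat\theta,x\rangle\ge1$. Markov's inequality conditional on $E_+$ then gives
$$-Chd\le\Gamma_0\le-chd.\tag{11}$$

Let $T=\{\alpha_1\le h\}$. We claim that
$$\Gamma(e_1)=\varepsilon,\qquad\Gamma\le\varepsilon-c\alpha_1\ \text{ on }T,\qquad\Gamma\le-chd\ \text{ outside }T.\tag{12}$$

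Write $\hat\theta=e_1\cos\alpha_1+v\sin\alpha_1$ with $v\perp e_1$ a unit vector, and let $J=\Gamma+s\alpha_2/(2\pi)$. Reflecting $x^{(1)}$ shows that $J\le0$ when $\alpha_1\ge\pi/2$. Otherwise it shows that
$$J=\eta\,\nu\big(|\langle v,x\rangle|\tan\alpha_1<x^{(1)}\ \big|\ E_+\big).$$
In particular $\Gamma(e_1)=\eta-s/4=\varepsilon$. Given $E_+$, the variable $\langle v,x\rangle$ has bounded density and is independent of $x^{(1)}$. Hence
$$J\le\eta\,\mathbb E\big[\min(1,Cx^{(1)}\cot\alpha_1)\mid E_+\big]\le\min\big(\eta-c\min(\alpha_1,h),\ C\eta h\cot\alpha_1\big).$$

If $\alpha_1\le\sqrt h$, use the first bound and $\alpha_2\ge\pi/2-\alpha_1$. This gives $\Gamma\le\varepsilon+Ch\alpha_1-c\min(\alpha_1,h)$, and the middle term is absorbed for small $h$. If $\alpha_1>\sqrt h$, the second bound and $\cos\alpha_1\le\alpha_2$ give $J\le C\eta\sqrt h\,\alpha_2$, so $\Gamma\le-ch\alpha_2$. This proves (12).

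By (12), $\Gamma(e_1)-\Gamma(\theta)\ge\frac\varepsilon2|\hat\theta-e_1|$. The costs $-\lambda_0\varphi$ therefore satisfy Assumption 4.1 with margin $\gamma$.

### D.2 The posterior is trapped

Let $B=8A\sqrt{\log(1/\lambda)}$, and suppose that $B\varepsilon\le1$. In particular $p\ge8\log(1/\lambda)$. We prove by induction that, with probability at least $1-e^{-p}$,
$$Q_n(d>Ar_n)\le e^{-p}\qquad\text{for all }n\le e^p.\tag{13}$$

**Consequences for the behavior policy.** Put $n_0=\lfloor Bp/\lambda\rfloor$, and define $z$ by $\exp(-z^{C_1})=\sqrt\lambda$. For small $\lambda_0$ we have $z\ge2A$. Suppose that (13) holds at time $\tau(t)$. Then $\mathbb E_{Q_{\tau(t)}}d\le2Ar_{\tau(t)}\le4Ar_t$, and Proposition 3.2 applies. We obtain:

1. $b_t\le(1/z+C\sqrt\lambda)d+e^{-p}\le h^2d+e^{-p}$.
2. $b_t\le\sqrt\lambda+8Ar_t/z+2e^{-p}$.
3. If $t>n_0$, then $\int_{E_-}\pi_t(-|x)\,d\nu\le\lambda^3$.

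Item 1 follows as in Appendix C.1. For item 2, note that at each $x\in\mathcal B$ at least half of $Q_{\tau(t)}$ disagrees with $e_2$. Averaging the second bound of Proposition 3.2 over $\theta\sim Q_{\tau(t)}$ gives $\nu(\mathcal B)\le8Ar_t/z+2e^{-p}$. Moreover $b_t\le\sqrt\lambda+\nu(\mathcal B)$.

For item 3, we have $Ar_{\tau(t)}\le2A/B$. If $d(\theta)\le2A/B$, then $\nu(\langle e_2-\hat\theta,x\rangle\ge1)\le e^{-B^2/(8A^2)}=\lambda^8$. The remaining parameters have mass at most $e^{-p}\le\lambda^8$.

Items 1–3 are predictable. Let $I_n$ indicate that they hold for all $t\le n$. If $I_n=1$ and $n\le e^p$, item 2 gives
$$\lambda\sum_{t\le\min(n,n_0)}b_t\le Bp\sqrt\lambda+\frac{8Ap\log(1+B)}z+2\le p.\tag{14}$$
The last step holds for small $\lambda_0$, because $z$ grows as a power of $\log(1/\lambda)$.

**Induction step.** The bound (13) is trivial if $Ar_n\ge2$. Otherwise $\beta:=\lambda n\ge p/h$ and $\beta r_n\ge p/2$. We bound three integrals when $I_n=1$. We use Markov's inequality four times, each with failure probability $e^{-3p}$.

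*Outside $T$.* By (9), (12) and item 1, $\mathbb E[I_nU_n]\le e^{1-2ch\beta d}$. Lemma B.1 gives
$$\int_{T^c}U_ne^{ch\beta d}\,dP\le\Big(\frac{Cp}{h\beta}\Big)^p.\tag{15}$$

*On $T$.* Let $\Sigma_n=\sum_{n_0<t\le n}w_t\mathbf 1\{a_t=-\}$. For $t>n_0$, item 3 gives
$$\mathbb E\big[e^{w_t\mathbf 1\{a_t=-\}/2}-1\mid\mathcal F_{t-1}\big]\le\int_{E_-}\sqrt{\lambda\pi_t(-|x)}\,d\nu\le\lambda^2.$$
Hence $\Sigma_n\le2\lambda^2(n-n_0)_++6p$.

Let $\tilde U_n$ be $U_n$ with the weights in $\Sigma_n$ set to zero, so that $U_n\le e^{\Sigma_n}\tilde U_n$. This process obeys (9) with reward difference $\Gamma$ up to time $n_0$, and $\Gamma_0$ afterwards.

Up to time $n_0$, use (12), (14) and $\lambda n_0\varepsilon\le p$. Afterwards, use (11), item 1, $d\ge1$ and $\alpha_1\le h$. Since $\lambda\le h^2$, we get
$$e^{2\lambda^2(n-n_0)_+}\,\mathbb E[I_n\tilde U_n]\le e^{3p-c\beta\alpha_1}\qquad\text{on }T.$$
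Lemma B.1, centered at $e_1$, yields
$$\int_TU_n\,dP\le(Cp/\beta)^p.\tag{16}$$

*Normalization.* We have $U_n\ge1/V_n$, where
$$V_n(\theta)=\exp\sum_{t\le n}w_t\mathbf 1\{a_t=f_{e_2}(x_t)\ne f_\theta(x_t)\}.$$
By (8) and (11), $\mathbb EV_n\le e^{-\beta\Gamma_0}\le e^{Ch\beta d}$. On the cap $T'=\{d\le p/(h\beta)\}$ we therefore have $\int_{T'}V_n\,dP\le e^{Cp}P(T')$. The usual covering bound for the sphere gives $P(T')\ge(p/(3h\beta))^p$. By Cauchy–Schwarz,
$$\int U_n\,dP\ge\frac{P(T')^2}{\int_{T'}V_n\,dP}\ge\Big(\frac{cp}{h\beta}\Big)^p.\tag{17}$$

Since $Q_n\propto U_nP$, the bounds (15)–(17) give
$$Q_n(d>Ar_n)\le(Ch)^p+\big(Ce^{-chA}\big)^p\le e^{-p},$$
for $h$ small and then $A$ large. This closes the induction. Including the event of Lemma B.2, the total failure probability is at most $5e^{-2p}\le e^{-p}$.

### D.3 Conclusion

Let $n\le p\exp(1/(64A^2\varepsilon^2))$. This bound is at most $e^p$ and has the form $pe^{c/\gamma^2}$.

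If $r_n>1/A$, then (6) bounds $\mathrm{KL}(Q_n\|P)$ by an absolute constant times $p$. By Lemma B.1 and change of measure, $Q_n$ gives mass at most $1/2$ to a cap of small constant radius around $e_1$.

If $r_n\le1/A$, then $\lambda n\ge p$, which forces $B\varepsilon\le1$. By (13), at least half of $Q_n$ satisfies $d\le1$, and hence $|\hat\theta-e_1|\ge\sqrt2-1$.

In both cases $\mathbb E_{Q_n}|\hat\theta-e_1|\ge c$. The margin inequality gives $R(Q_n)-R(e_1)\ge c\gamma$. ∎
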